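# A SHORT PROOF OF THE CONVERGENCE OF A BAYESIAN CLASSIFIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zalessky and Lukashevich studied observations generated, with random errors, by two complementary subsets of a cube. They proved that the maximum a posteriori estimators of these subsets approach the maximizers of the expected likelihood function, and that a modified estimator is consistent. We prove these results under the same assumptions by a shorter method. The logarithm is expanded in a power series, and each term is bounded for all subsets at once by Fubini's theorem and the variance of a sample mean. This gives the uniform convergence of the likelihood function without finite nets, truncation of the observations, or an appeal to a law of large numbers.

2020 *Mathematics Subject Classification.* Primary 62C10; Secondary 62F12.

## 1. Introduction

The convergence of a likelihood estimator is usually deduced from the uniform closeness of the likelihood function to its expectation. Zalessky and Lukashevich [12] follow this route for a Bayesian classifier whose unknown parameter is a partition of a cube into two classes. They prove stochastic equicontinuity by truncating the observations, pass to a finite net of parameters, and apply the law of large numbers on the net. The general form of this scheme is discussed in [1, 7].

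The shortest earlier argument known to us that covers their result is the classical one of Wald [11] and Jennrich [5]; see [2, 6] for mixture models. One takes the suprema and infima of the logarithm of the density over small balls of parameters, shrinks the balls by dominated convergence, and extracts a finite subcover. The law of large numbers for integrable variables is then applied on each ball. One may instead quote the law of large numbers in a Banach space, as in [4, Section 5.4], but the finite approximation is then contained in the quoted theorem. For mixture densities bounded above and away from zero, Rakhlin, Panchenko, and Mukherjee [9] remove the logarithm by symmetrization and a contraction inequality, and then use linearity in the mixing distribution.

Our proof also uses this linearity, but needs neither coverings nor these inequalities. The density generated by a set $A$ is an average over $A$, and the $m$th power of an average over $A$ is an average over $A^m$. In the $m$th term of the logarithmic series, therefore, the unknown set enters only as a domain of integration and a normalizing factor. Enlarging the domain to the whole cube eliminates the set. What remains is the deviation of the sample mean of a bounded function. The parameter plays no part in this argument, which gives an explicit bound valid for arbitrary families of Borel partitions.

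The ingredients have precedents. The same series underlies the unbiased estimation of the logarithm of a probability [3, 8]. Shalev-Shwartz, Shamir, and Sridharan [10] treat a power series in a linear functional as a linear functional on tensor powers. We have not seen these ideas combined as in the proof of Theorem 3.2, which is the contribution of this paper. The other arguments (dominated convergence for equicontinuity, comparison of maxima, and the information inequality) are standard [1, 5, 11]. We give them in full, so that no result of [12] is used.

Theorems 3.1 and 3.2 below contain the theorems with the same numbers in [12]. Propositions 3.1–3.3 contain Propositions 3.5–3.7 of [12], which state the convergence and consistency of the estimators.

## 2. Description of the model

Let $\mu$ be a Borel probability measure on $\Omega=[0,1]^k$. Let $f(x,y)$ be a Borel function on $\mathbb R^k\times\Omega$ that is a probability density in $x$ for each $y$. A Borel set $A\subset\Omega$ of positive measure generates the density

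$$g_A(x)=\frac1{\mu(A)}\int_A f(x,y)\,\mu(dy).$$

The admissible partitions consist of Borel sets $\Omega_0(\theta)$ and $\Omega_1(\theta)=\Omega\setminus\Omega_0(\theta)$, where

a) $\theta$ ranges over $[-a,a]^d$;

b) distinct parameters give distinct sets;

c) $\mu(\Omega_0(\theta')\,\triangle\,\Omega_0(\theta))\to0$ as $\theta'\to\theta$.

Fix $0<\gamma<1$ such that

$$\Upsilon=\{\theta\mid\gamma\le\mu(\Omega_0(\theta))\le1-\gamma\}$$

is nonempty. This set is compact by a) and c).

The learning sample consists of independent copies $(X_j,\Xi_j)$ of a pair $(X,\Xi)$. The label $\Xi$ equals $\ell\in\{0,1\}$ with probability $p_\ell$. Given $\Xi=\ell$, the vector $X$ has the density generated by $\Omega_\ell(\theta_{\rm true})$. We write $p(\theta|\ell)$ for the prior density of $\Omega_\ell(\theta)$ and put

$$I_\ell(\theta,x)=\int_{\Omega_\ell(\theta)}f(x,y)\,\mu(dy).$$

The likelihood function and its expectation are

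$$L_n(\theta)=\frac1n\sum_{j=1}^n\ln\left(\frac{p(\theta|\Xi_j)}{\mu(\Omega_{\Xi_j}(\theta))}\,I_{\Xi_j}(\theta,X_j)\right),\qquad L(\theta)=\mathsf E\,L_n(\theta).$$

Their sets of maximizers in $\Upsilon$ are denoted by $\Theta_n^*$ and $\Theta^{**}$. A maximum a posteriori estimator is a partition whose parameter lies in $\Theta_n^*$. The Euclidean distance from a point to a set is denoted by $\rho$.

## 3. Properties of the estimators

We begin with equicontinuity. The later proofs need only the continuity of $L_n$ and $L$ from this result.

**Theorem 3.1.** *In addition to* a)–c), *suppose that, for some $r,c_1,b>0$,*

d) *$c_1e^{-|x|^b}\le f(x,y)\le r$ for all $x\in\mathbb R^k$ and $y\in\Omega$;*

e) *$\mathsf E\,|X|^b<\infty$;*

f) *$p(\theta|0)$ and $p(\theta|1)$ are positive and continuous on $\Upsilon$.*

*Then $L_n$ and $L$ are finite and continuous on $\Upsilon$, and for every $\varepsilon>0$*

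$$\lim_{h\to0}\,\sup_n\,\mathsf P\left(\sup_{\theta_1,\theta_2\in\Upsilon,\ \|\theta_1-\theta_2\|\le h}|L_n(\theta_1)-L_n(\theta_2)|>\varepsilon\right)=0.\tag{1}$$

These are the assumptions of [12], where the upper bound in d) is likewise used for all $x\in\mathbb R^k$; see estimates (8) and (10) there. We never use b) or the normalization of $p(\theta|\ell)$.

*Proof.* Since $c_1\gamma e^{-|x|^b}\le I_\ell(\theta,x)\le r$ on $\Upsilon$, both $L_n$ and, by e), $L$ are finite. Let $\delta(h)$ be the supremum of $\mu(\Omega_0(\theta_1)\triangle\Omega_0(\theta_2))$ over the pairs in (1). Let $\eta(h)$ be the larger of the moduli of continuity of the two functions $\ln\bigl(p(\theta|\ell)/\mu(\Omega_\ell(\theta))\bigr)$. By compactness, $\delta(h)$ and $\eta(h)$ tend to zero with $h$.

For the pairs in (1) we have $I_\ell(\theta_1,x)\le I_\ell(\theta_2,x)+r\delta(h)$. Dividing by $I_\ell(\theta_2,x)$, taking logarithms, and using symmetry, we obtain

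$$|L_n(\theta_1)-L_n(\theta_2)|\le\eta(h)+\frac1n\sum_{j=1}^n\ln\left(1+\frac{r\delta(h)}{c_1\gamma}\,e^{|X_j|^b}\right).\tag{2}$$

Thus $L_n$ is continuous, and the supremum in (1) is measurable. The $j$th logarithm is at most $\ln(1+r/(c_1\gamma))+|X_j|^b$. Hence the expectation of the right side, which does not depend on $n$, tends to zero with $h$ by dominated convergence. This gives the continuity of $L$ and, by Markov's inequality, (1). □

**Theorem 3.2.** *Under the assumptions of Theorem* 3.1, *the random variable*

$$S_n=\sup_{\theta\in\Upsilon}|L_n(\theta)-L(\theta)|$$

*satisfies $\mathsf E\,S_n\to0$ as $n\to\infty$. In particular, $S_n\to0$ in probability.*

*Proof.* For a Borel function $\varphi\colon\mathbb R^k\to[0,1]$ put

$$D_\ell(\varphi)=\frac1n\sum_{j=1}^n1_{(\Xi_j=\ell)}\varphi(X_j)-\mathsf E\,1_{(\Xi=\ell)}\varphi(X).$$

This variable has mean zero and variance at most $1/n$, so

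$$\mathsf E\,|D_\ell(\varphi)|\le n^{-1/2}.\tag{3}$$

Let $u=1-f/r$, $u_A=1-g_A/r$, and $w(x)=1-c_1e^{-|x|^b}/r$. By d), both $u(x,y)$ and $u_A(x)$ lie in $[0,w(x)]\subset[0,1)$. The series $-\ln(1-t)=\sum_{m\ge1}t^m/m$ and monotone convergence give

$$\sum_{m=1}^\infty\frac{\mathsf E\,w(X)^m}{m}=\ln\frac r{c_1}+\mathsf E\,|X|^b<\infty\tag{4}$$

and

$$L_n(\theta)-L(\theta)=\sum_{\ell=0}^1\left(\ln\bigl(r\,p(\theta|\ell)\bigr)D_\ell(1)-\sum_{m=1}^\infty\frac1m\,D_\ell\bigl(u_{\Omega_\ell(\theta)}^m\bigr)\right).\tag{5}$$

Let $\mu(A)\ge\gamma$. The function $u_A^m$ is the average of $u(\cdot,y_1)\cdots u(\cdot,y_m)$ over $A^m$. By Fubini's theorem, $D_\ell$ commutes with this average. Taking absolute values and enlarging $A^m$ to $\Omega^m$, we get

$$|D_\ell(u_A^m)|\le\gamma^{-m}\int_{\Omega^m}\bigl|D_\ell\bigl(u(\cdot,y_1)\cdots u(\cdot,y_m)\bigr)\bigr|\,\mu(dy_1)\cdots\mu(dy_m).\tag{6}$$

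Since $0\le u_A\le w$, we also have

$$|D_\ell(u_A^m)|\le\frac1n\sum_{j=1}^nw(X_j)^m+\mathsf E\,w(X)^m.\tag{7}$$

Neither right side depends on $A$. The first has expectation at most $\gamma^{-m}n^{-1/2}$ by (3), and the second has expectation $2\,\mathsf E\,w(X)^m$. With $C=\max_{\ell,\,\theta\in\Upsilon}|\ln(r\,p(\theta|\ell))|$, identity (5) therefore yields

$$\mathsf E\,S_n\le\frac{2C}{\sqrt n}+2\sum_{m=1}^\infty\frac1m\min\left\{\frac{\gamma^{-m}}{\sqrt n},\ 2\,\mathsf E\,w(X)^m\right\}.\tag{8}$$

Each term of this series tends to zero as $n\to\infty$ and is at most twice the corresponding term of (4). Hence the sum tends to zero. □

*Remark* 3.1. The parametrization served only to make $C$ finite and $S_n$ measurable. With outer expectation on the left, (8) holds for any family of Borel partitions whose parts have measure at least $\gamma$, provided that the logarithms of the prior weights are bounded. Such a family need not be totally bounded in the distance $\mu(A\triangle B)$, as the net argument of [12] requires. For example, if $\mu$ is the Lebesgue measure, the sets on which the $i$th binary digit of the first coordinate equals 1, $i\ge1$, are at mutual distance $1/2$.

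The convergence of the estimators follows by comparing maxima.

**Proposition 3.1.** *Under the assumptions of Theorem* 3.1, *the sets $\Theta_n^*$ and $\Theta^{**}$ are nonempty and compact, and*

$$\max_\Upsilon L_n\to\max_\Upsilon L,\qquad\rho_n:=\max_{\theta\in\Theta_n^*}\rho(\theta,\Theta^{**})\to0$$

*in probability.*

*Proof.* The first assertion holds because $L_n$ and $L$ are continuous on a compact set. The first limit follows from $|\max_\Upsilon L_n-\max_\Upsilon L|\le S_n$.

Given $\varepsilon>0$, consider the compact set $F=\{\theta\in\Upsilon\mid\rho(\theta,\Theta^{**})\ge\varepsilon\}$. If it is empty, then $\rho_n<\varepsilon$. Otherwise $\kappa=\max_\Upsilon L-\max_FL$ is positive, and

$$\{\rho_n\ge\varepsilon\}=\Bigl\{\max_FL_n=\max_\Upsilon L_n\Bigr\}\subset\{2S_n\ge\kappa\}.$$

The middle set is measurable, and its probability tends to zero by Theorem 3.2. □

This statement covers all maximizers at once, so no measurable selection is needed. In terms of sets, for every $\theta_n^*\in\Theta_n^*$ there is a $\theta^{**}\in\Theta^{**}$ such that

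$$\mu\bigl(\Omega_\ell(\theta_n^*)\,\triangle\,\Omega_\ell(\theta^{**})\bigr)\le\delta(\rho_n),\qquad\ell=0,1,$$

and the right side tends to zero in probability.

We turn to the modified classifier of [12]. It is designed for the case

$$\theta_{\rm true}\in\Upsilon,\qquad p_\ell=\mu(\Omega_\ell(\theta_{\rm true})),\qquad p(\theta|\ell)=\text{const}.\tag{9}$$

Let $\hat p_\ell$ be the frequency of the label $\ell$ in the sample. The modified likelihood function is $\widetilde L_n(\theta)=K_n(\theta)+H_n$, where

$$K_n(\theta)=\frac1n\sum_{j=1}^n\ln I_{\Xi_j}(\theta,X_j),\qquad H_n=-\hat p_0\ln\hat p_0-\hat p_1\ln\hat p_1,$$

and $0\ln0=0$. Let $\widetilde\Theta_n^*$ and $\widetilde\Theta^{**}$ be the sets of maximizers of $\widetilde L_n$ and $\mathsf E\,\widetilde L_n$ in $\Upsilon$. Since $H_n$ does not depend on $\theta$, these are also the sets of maximizers of $K_n$ and $\mathsf E\,K_n$.

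**Proposition 3.2.** *Under* (9) *and the assumptions of Theorem* 3.1,

$$\mathsf E\,\widetilde L_n(\theta)\le\mathsf E\,\widetilde L_n(\theta_{\rm true}),\qquad\theta\in\Upsilon,$$

*with equality if and only if $I_0(\theta,\cdot)=I_0(\theta_{\rm true},\cdot)$ Lebesgue almost everywhere. In particular, $\theta_{\rm true}\in\widetilde\Theta^{**}$.*

*Proof.* For each $\theta\in\Upsilon$, the function $(x,\ell)\mapsto I_\ell(\theta,x)$ is a positive probability density on $\mathbb R^k\times\{0,1\}$. By (9), it is the density of $(X,\Xi)$ when $\theta=\theta_{\rm true}$. Hence $R=I_\Xi(\theta,X)/I_\Xi(\theta_{\rm true},X)$ has mean 1, and

$$\mathsf E\,\widetilde L_n(\theta_{\rm true})-\mathsf E\,\widetilde L_n(\theta)=\mathsf E\,(R-1-\ln R)\ge0.$$

Equality holds exactly when $R=1$ almost surely, that is, when the two densities agree almost everywhere. It suffices to compare them for $\ell=0$, because $I_0+I_1$ does not depend on $\theta$. □

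**Proposition 3.3.** *Under the assumptions of Proposition* 3.2, *the following limits hold in probability, uniformly over $\widetilde\theta_n^*\in\widetilde\Theta_n^*$ and $\widetilde\theta^{**}\in\widetilde\Theta^{**}$:*

$$\rho(\widetilde\theta_n^*,\widetilde\Theta^{**})\to0,\qquad\widetilde L_n(\widetilde\theta_n^*)-\mathsf E\,\widetilde L_n(\widetilde\theta^{**})\to0,\qquad L_n(\widetilde\theta_n^*)-L(\widetilde\theta^{**})\to0.$$

*If $\widetilde\Theta^{**}$ has one element, then $\widetilde\theta_n^*\to\theta_{\rm true}$ and $\mu\bigl(\Omega_\ell(\widetilde\theta_n^*)\triangle\Omega_\ell(\theta_{\rm true})\bigr)\to0$ in probability.*

*Proof.* The function $K_n$ is $L_n$ with the positive continuous weights $\mu(\Omega_\ell(\theta))$ in place of $p(\theta|\ell)$. Proposition 3.1 therefore applies to $K_n$ and gives the first limit. It also gives the second, since $H_n$ is bounded and converges in probability to a constant by (3), so that $H_n-\mathsf E\,H_n\to0$.

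For $\theta\in\widetilde\Theta^{**}$ we have $I_\ell(\theta,\cdot)=I_\ell(\theta_{\rm true},\cdot)$ almost everywhere, and integration gives $\mu(\Omega_\ell(\theta))=p_\ell$. By (9), $L$ is thus constant on $\widetilde\Theta^{**}$. The third limit now follows from the first, the uniform continuity of $L$, and Theorem 3.2. The last assertion follows from the first limit, the inclusion $\theta_{\rm true}\in\widetilde\Theta^{**}$, and c). □
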